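# On Quasi-Variational Inequalities of Leray–Lions Type without Strict Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove strict monotonicity from the Leray–Lions existence theorem for scalar equations $-\operatorname{div}a(x,u,\nabla u)+b(x,u,\nabla u)=0$, where $b$ may be nonlinear in the gradient. Besides monotonicity of $a$ and the usual growth and coercivity conditions, we assume that $b$ is continuous and that $a$ has continuous derivatives of natural growth in $(x,u)$. The result extends to quasi-variational and hemivariational inequalities with a continuous boundary or interior obstacle, or with a spatially constant gradient bound, depending in a completely continuous way on the solution. The regularity assumptions are sharp. For $p=2$ and every dimension $N\ge2$, existence can fail when $b$ is only measurable in $x$, and also when $a$ and $b$ are locally Lipschitz. For $a$ of class $C^1$, under similar structure conditions, the method also shows that locally bounded viscosity supersolutions are weak supersolutions.

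*Keywords:* Quasi-variational inequality, trifunction, Leray–Lions operator, pseudomonotone mapping, viscosity solution.

*2020 Mathematics Subject Classification:* 47J20, 35J87, 35J70, 35D40

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, let $1<p<\infty$, and let $V$ be a closed subspace of $W^{1,p}(\Omega)$. Consider a continuous field $a:\Omega\times\mathbb R\times\mathbb R^N\to\mathbb R^N$ and a locally bounded Borel function $b:\Omega\times\mathbb R\times\mathbb R^N\to\mathbb R$. Denote by $b_+$ and $b_-$ the upper and lower semicontinuous envelopes of $b$. These data define the trifunction

$$F(u,v,w)=\int_\Omega a(x,u,\nabla w)\cdot\nabla(v-u)+b_+(x,u,\nabla u)(v-u)^+-b_-(x,u,\nabla u)(v-u)^-.$$

For a set-valued mapping $S:V\to2^V$, we study the problem

$$(P)\qquad\text{find } u\in S(u)\text{ such that }F(u,v,u)\ge0\text{ for every }v\in S(u).$$

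Its dual, in the sense of Inoan and Kolumbán [12], has $F(u,v,v)$ in place of $F(u,v,u)$. Those authors developed this duality with a view to elliptic operators that are monotone only in the principal part, subject to boundary, interior or gradient constraints.

**Example 1.1.** Let $S(u)=V=W_0^{1,p}(\Omega)$ and $b=b_1-f(x)$, where $b_1$ is continuous and $f$ is bounded and continuous almost everywhere. Then (P) is the Dirichlet problem

$$-\operatorname{div}a(x,u,\nabla u)+b_1(x,u,\nabla u)=f,\qquad u\in W^{1,p}_0(\Omega).\tag{1}$$

**Example 1.2.** Let $b=b_1+\max\partial j(s)$, where $b_1$ is continuous and $\partial j$ is the Clarke subdifferential of a locally Lipschitz function $j:\mathbb R\to\mathbb R$. Then $b_\pm-b_1\in\partial j$. Hence every solution of (P) solves the quasi-hemivariational inequality

$$\int_\Omega a(x,u,\nabla u)\cdot\nabla(v-u)+b_1(x,u,\nabla u)(v-u)+j^0(u;v-u)\ge0,\qquad v\in S(u).$$

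The theorem of Leray and Lions [17] solves (1) when $a$ is *strictly* monotone in the gradient. Strictness forces the gradients of approximate solutions to converge almost everywhere, and it makes the operator pseudomonotone in the sense of Brézis [3] (see also [2]). For a field that is merely monotone, the existence results known to us require the lower order term to be affine in the gradient (see [1] and [20, Section 2.4]).

The abstract theory does not remove this restriction. The existence theorem of Kanzow and Steck [15] assumes pseudomonotonicity, and those of [5] and [12] assume a closedness property along segments. Both properties can fail for (1), whose solution set need not even be weakly closed (Example 3.5).

We prove that strictness is nevertheless unnecessary, provided that $a$ is continuously differentiable in $(x,u)$. Theorem 3.3 solves (P), for three types of constraints, under this regularity and growth and coercivity conditions. Theorem 4.1 shows that Lipschitz continuity of $a$ is not enough. It also shows that the Leray–Lions theorem in its original setting of Carathéodory coefficients is false without strictness.

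Minty's argument identifies the principal part of the limit problem, but it leaves an unknown weak limit in place of the lower order term. To identify that term, we replace the approximate solutions by their inf-convolutions. These remain approximate supersolutions, and they converge *strongly* for a reason unrelated to monotonicity.

The use of the maximum principle to pass to weak limits goes back to Evans [8]. We take the passage from inf-convolutions to weak supersolutions from Ishii [13] and from Julin and Juutinen [14]. Medina and Ochoa [18] added gradient terms for the $p$-Laplacian, where strict monotonicity gives the strong convergence. Julin and Juutinen observed that general $x$-dependent fields seem to need new arguments. Particular ones have since been treated, for instance in [10] and [21]. Our commutator estimate, Lemma 2.7, handles general fields of class $C^1$ and leads to Theorem 5.1.

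Section 2 collects definitions and auxiliary results. The existence theorem is proved in Section 3 and its sharpness in Section 4. Section 5 contains the application to viscosity solutions.

## 2. Definitions and auxiliary results

In this section $D'\Subset D\Subset\Omega$ are open sets, $M\ge1$ and $Q=\overline D\times[-3M,3M]$. Matrices carry the Euclidean norm. We write

$$[f]_{x,r}=\Big(\frac1{|B_r|}\int_{B_r(x)}|f|^p\Big)^{1/p}.$$

For a field $A(x,s,\xi)$, let $B_A$ be the matrix with entries $\partial_{x_j}A_i+\xi_j\,\partial_sA_i$. We call $A$ *monotone* if $(A(x,s,\xi)-A(x,s,\eta))\cdot(\xi-\eta)\ge0$ for all $x,s,\xi,\eta$.

**Definition 2.1** (see [7]). Let $A$ be monotone and of class $C^1$, and let $b$ be continuous. A lower semicontinuous function $u$ is a *viscosity supersolution* of $-\operatorname{div}A+b=0$ iff

$$\operatorname{tr}\big(\partial_\xi A\,D^2\phi(x)\big)+\operatorname{tr}B_A\le b\qquad\text{at }(x,u(x),\nabla\phi(x))$$

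whenever $\phi\in C^2$ and $u-\phi$ has a local minimum at $x$.

Every $u\in C^2$ with $\operatorname{div}A(x,u,\nabla u)\le b(x,u,\nabla u)$ is a viscosity supersolution.

**Definition 2.2.** For a lower semicontinuous $u:\overline D\to[-M,M]$ and $0<\delta\le1$, the *inf-convolution* of $u$ is

$$u^\delta(x)=\min_{z\in\overline D}\Big(u(z)+\frac{|x-z|^2}{2\delta}\Big).$$

For a function $w$ that is differentiable at $x$, put

$$J_\delta w(x)=\Big(x-\delta\nabla w(x),\ w(x)-\tfrac\delta2|\nabla w(x)|^2,\ \nabla w(x)\Big).$$

The function $u^\delta-|x|^2/(2\delta)$ is concave, and $u^\delta\uparrow u$ on $D$ as $\delta\downarrow0$. For $x\in D$ we have $|u^\delta(x)|\le M$, and every minimizer $z$ satisfies $|x-z|\le2\sqrt{M\delta}$. If $u^\delta$ is differentiable at $x$, then

$$\nabla u^\delta(x)=\frac{x-z}\delta,\qquad\delta|\nabla u^\delta(x)|^2\le4M,\qquad J_\delta u^\delta(x)=(z,u(z),\nabla u^\delta(x)).\tag2$$

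We always take $\delta$ so small that $2\sqrt{M\delta}<\operatorname{dist}(D',\partial D)$.

We need two classical facts.

**Lemma 2.3** (De Giorgi; see [11, Chapter 7]). *Let $r\le1$ and $w\in W^{1,p}(B_{2r}(x))$. Suppose that, for all $k\ge0$ and all $0\le\zeta\in C_c^\infty(B_{2r}(x))$,*

$$\int_{\{w>k\}}\zeta^p|\nabla w|^p\le H\int_{\{w>k\}}\big(|\nabla\zeta|^p(w-k)^p+\zeta^p(1+w^p)\big).\tag3$$

*Then $\operatorname{ess\,sup}_{B_r(x)}w\le C([w]_{x,2r}+r)$, with $C=C(N,p,H)$.*

**Lemma 2.4** ([16, Chapter 4]). *Let $A$ be smooth and $b$ locally Lipschitz. Suppose that, for $(x,s)$ in each compact set, there are $\lambda,\Lambda>0$ such that $\partial_\xi A\,\eta\cdot\eta\ge\lambda(1+|\xi|)^{p-2}|\eta|^2$, and such that both $f=A$ and $f=b$ satisfy*

$$|f|+|\partial_xf|+|\partial_sf|+(1+|\xi|)|\partial_\xi f|\le\Lambda(1+|\xi|)^{p-1}.\tag4$$

*Then every locally bounded weak solution $u\in W^{1,p}(\Omega)$ of $\operatorname{div}A(x,u,\nabla u)=b(x,u,\nabla u)$ belongs to $C^2(\Omega)$.*

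The next lemma is our substitute for strict monotonicity. The idea of deducing pointwise differentiability from a supremum estimate appears in Reshetnyak [19].

**Lemma 2.5.** *Let $u_n:\overline D\to[-M,M]$ be lower semicontinuous functions converging almost everywhere to $u\in W^{1,p}(D)$. Suppose that*

$$\inf_{B_r(x)}u_n\ge k-C_0\big([u_n-k]_{x,2r}+r\big)\tag5$$

*for all $n$, whenever $r\le1$, $B_{2r}(x)\subset D$ and $|k|\le M+1$. Then there are $\delta_n\to0$ such that $u_n^{\delta_n}\to u$ strongly in $W^{1,p}(D')$.*

**Proof.** Let $\delta$ run through the numbers $1/j$. Put $q=\max\{1,Np/(N+p)\}<p$, and let $\mathcal M$ be the maximal operator. By the Sobolev–Poincaré inequality, the function $G_0=C(\mathcal M(1_D|\nabla u|^q))^{1/q}\in L^p$ satisfies

$$[u-u(x)]_{x,r}\le rG_0(x)$$

for almost every $x$ and all balls $B_r(x)\subset D$. Put $G=C_0(2G_0+1)$.

Fix $x\in D'$ at which this bound holds, $G(x)<\infty$, $u_n(x)\to u(x)$, and all $u_n^\delta$ are differentiable. With $\xi=\nabla u(x)$, we also require that the remainder $R(y)=u(y)-u(x)-\xi\cdot(y-x)$ satisfy $[R]_{x,r}=o(r)$. Almost every $x$ has these properties [9, Chapter 6].

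For fixed $\delta$, let $z_n$ be the minimizer defining $u_n^\delta(x)$. Let $(z,\ell)$ be any cluster point of $(z_n,u_n(z_n))$, and put $\eta=(x-z)/\delta$. By (2), the cluster points of $(u_n^\delta(x),\nabla u_n^\delta(x))$ are the corresponding pairs $(\ell+\delta|\eta|^2/2,\eta)$. Minimality gives

$$\ell+\frac\delta2|\eta|^2\le u(y)+\frac{|x-y|^2}{2\delta}\quad\text{for }y=x\text{ and for almost every }y\in D.\tag6$$

Passing to the limit in (5) gives, for admissible $y,r,k$,

$$\ell\ge k-C_0\big([u-k]_{y,2r}+r\big)\quad\text{if }z\in B_r(y).\tag7$$

In (7), take $y=x$ and $k=u(x)$, and let $r\downarrow|z-x|$. For $\delta$ small, uniformly in $x\in D'$, this yields $\ell\ge u(x)-G(x)\delta|\eta|$. Together with (6) at $y=x$, we get

$$|\eta|\le2G(x),\qquad\Big|\ell+\frac\delta2|\eta|^2-u(x)\Big|\le2\delta G(x)^2.\tag8$$

Next, fix $0<\theta<1/2$. If $z\ne x$, apply (7) with $y=z$, $r=\theta|z-x|$ and $k=u(x)+\xi\cdot(z-x)$. Since $B_{2r}(z)\subset B_{2|z-x|}(x)$, we obtain

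$$\ell\ge u(x)+\xi\cdot(z-x)-C_0\theta(2|\xi|+1)|z-x|-\theta^{-N/p}o(|z-x|).$$

As $\theta$ is arbitrary and $|z-x|\le2\delta G(x)$, it follows that $\ell\ge u(x)-\delta\,\xi\cdot\eta-o(\delta)$, uniformly over the cluster points. This also holds when $z=x$. Hence

$$\ell+\frac\delta2|\eta|^2\ge u(x)-\frac\delta2|\xi|^2+\frac\delta2|\eta-\xi|^2-o(\delta).$$

The right side of (6) equals

$$u(x)-\frac\delta2|\xi|^2+R(y)+\frac{|y-x+\delta\xi|^2}{2\delta}.$$

Averaging over $y\in B_{\theta\delta}(x-\delta\xi)$ and comparing the two estimates gives $|\eta-\xi|^2\le\theta^2+o(1)$. Therefore

$$e_\delta(x):=\limsup_n\big(|u_n^\delta(x)-u(x)|+|\nabla u_n^\delta(x)-\nabla u(x)|\big)\to0\qquad(\delta\to0).$$

By (8), $e_\delta\le2M+2G+|\nabla u|$, so $e_\delta\to0$ in $L^p(D')$. For fixed $\delta$, the gradients $\nabla u_n^\delta$ are uniformly bounded. Fatou's lemma thus gives

$$\limsup_n\|u_n^\delta-u\|_{W^{1,p}(D')}\le C\|e_\delta\|_{L^p(D')}.$$

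It remains to let $\delta_n\to0$ slowly enough. □

The dependence of the field on $(x,s)$ produces an error term containing $\delta D^2u^\delta$, which need not be small in $L^1$. The next two lemmas control this term.

**Lemma 2.6.** *Let $w\in C^2(D')$ satisfy $\delta D^2w\le I$, and put $m=2N-\delta\Delta w$. Then $|\delta D^2w|\le m$.*

*Let $q$ be a $C^1$ vector field with $\delta N|Dq|\le1$, and put $W=\nabla w-q$. Let $g\in C^1([0,\infty[)$ be nonnegative and nondecreasing, and put $\hat g(t)=g(t)+tg'(t)$. Then every Lipschitz $\psi\ge0$ with compact support in $D'$ satisfies*

$$\int\psi\,g(|W|)\,m\le(2N+1)\int\psi\,\hat g(|W|)+\delta\int g(|W|)\,W\cdot\nabla\psi.\tag9$$

**Proof.** The matrix $Z=I-\delta D^2w$ is positive semidefinite, so $|\delta D^2w|\le\sqrt N+\operatorname{tr}Z\le m$. With $e=W/|W|$, we have

$$\delta\operatorname{div}\big(g(|W|)W\big)=g\,\delta(\Delta w-\operatorname{div}q)+|W|g'\,\delta(D^2w-Dq)e\cdot e\le g\,(2N+1-m)+2|W|g'.$$

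The term containing $e$ is absent where $W=0$. Multiply by $\psi$ and integrate by parts. □

**Lemma 2.7.** *Let $\delta_n\to0$ and $J_n=J_{\delta_n}$. Suppose that:*

*(i) $w_n\in C^2(D')$, $\delta_nD^2w_n\le I$, $\delta_n|\nabla w_n|^2\le4M$, $J_nw_n(D')\subset Q\times\mathbb R^N$, and $w_n\to u$ in $W^{1,p}(D')$;*

*(ii) $B_n$ are continuous matrix functions on $Q\times\mathbb R^N$ which converge locally uniformly and satisfy $|B_n|\le C(1+|\xi|)^p$;*

*(iii) $\varphi_n$ are Lipschitz functions, bounded in $L^\infty$ and in $W^{1,1}$, and supported in a fixed compact subset of $D'$.*

*Then*

$$\delta_n\int\varphi_n\operatorname{tr}\big(B_n(J_nw_n)D^2w_n\big)\to0.$$

**Proof.** Choose $\psi\in C_c^\infty(D')$ with $|\varphi_n|\le\psi$, and let $m_n=2N-\delta_n\Delta w_n$. Let $q$ be smooth with compact support, and suppose $\hat g(t)\le C(1+t)^p$. Since $\delta_n\|\nabla w_n\|_\infty\to0$, inequality (9) gives

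$$\limsup_n\int\psi\,g(|\nabla w_n-q|)\,m_n\le(2N+1)\int\psi\,\hat g(|\nabla u-q|).\tag{10}$$

In particular, $\int\psi m_n$ is bounded.

Fix $R\ge1$. Approximate the limit of $B_n$ uniformly on $Q\times\{|\xi|\le3R\}$, and cut it off between $|\xi|=2R$ and $|\xi|=3R$. This gives a smooth, compactly supported $\tilde B$ such that, for large $n$,

$$|B_n-\tilde B|\le\frac1R+C'\big((|\xi|-R)^+\big)^p\quad\text{on }Q\times\mathbb R^N,$$

with $C'$ independent of $R$. Use (10) with $q=0$ and $g(t)=((t-R)^+)^p$. It shows that replacing $B_n$ by $\tilde B$ changes the expression in the statement, in the limit, by at most

$$\frac CR+C\int_{D'\cap\{|\nabla u|>R\}}|\nabla u|^p.$$

This tends to zero as $R\to\infty$, so it suffices to treat $\tilde B$.

Since $\tilde B$ is smooth and compactly supported, there is a constant $L$, independent of $n$ and $q$, with

$$|\tilde B(J_nw_n)-\tilde B(x,w_n,q)|\le L\big(\delta_n+|\nabla w_n-q|\big).$$

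By (10) with $g(t)=t$, this difference contributes at most $CL\|\nabla u-q\|_{L^1(D')}$ in the limit. A suitable choice of $q$ makes this arbitrarily small.

Finally, for fixed $q$, the functions $\varphi_n\tilde B(x,w_n,q)$ are bounded in $W^{1,1}$. Integration by parts gives

$$\Big|\delta_n\int\varphi_n\operatorname{tr}\big(\tilde B(x,w_n,q)D^2w_n\big)\Big|\le C\delta_n\|\nabla w_n\|_\infty\to0.\qquad\square$$

**Lemma 2.8.** *Let $A,b$ be as in Definition 2.1, and let $u:\overline D\to[-M,M]$ be lower semicontinuous and a viscosity supersolution in $D$. Let $v=u^\delta$ and $J=J_\delta$, and let $w_\kappa$ be the standard mollifications of $v$. Then every Lipschitz $\varphi\ge0$ with compact support in $D'$ satisfies*

$$\int A(Jv)\cdot\nabla\varphi+b(Jv)\varphi\ \ge\ \limsup_{\kappa\to0}\ \delta\int\varphi\operatorname{tr}\big(B_A(Jw_\kappa)D^2w_\kappa\big).$$

**Proof.** For small $\kappa$, we have $\delta D^2w_\kappa\le I$, $\delta|\nabla w_\kappa|^2\le4M$ and $Jw_\kappa\in Q\times\mathbb R^N$ on $D'$. Put

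$$\mathcal E[w]=\operatorname{tr}\big(\partial_\xi A(Jw)D^2w\big)+\operatorname{tr}B_A(Jw).$$

For smooth $w$, the first two components of $Jw$ have derivatives $I-\delta D^2w$ and $(I-\delta D^2w)\nabla w$. Therefore

$$\operatorname{div}A(Jw)=\mathcal E[w]-\delta\operatorname{tr}\big(B_A(Jw)D^2w\big).\tag{11}$$

By Alexandrov's theorem, $v$ has a second order expansion at almost every $x\in D'$. The first and second derivatives of $w_\kappa$ converge almost everywhere to its coefficients (see [9, Chapter 6] and [14, Remark 3.3]).

Let $z\in D$ be the minimizer for such a point $x$. For small $h$,

$$u(z+h)-u(z)\ge v(x+h)-v(x).$$

Definition 2.1 and (2) then give $\mathcal E[v]\le b(Jv)$ at $x$.

The symmetric part of $\partial_\xi A$ is positive semidefinite, so $\mathcal E[w_\kappa]$ is bounded above uniformly in $\kappa$. By Fatou's lemma, $\limsup_\kappa\int\varphi\,\mathcal E[w_\kappa]\le\int\varphi\,b(Jv)$. Multiply (11), with $w=w_\kappa$, by $\varphi$, integrate by parts, and let $\kappa\to0$. □

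## 3. Main result

We make the following assumptions on $a$, $b$ and $S$.

**(A1)** $a$ is monotone.

**(A2)** $|a|+|b|\le c(1+|s|+|\xi|)^{p-1}$.

**(A3)** $a\cdot\xi+bs\ge\alpha|\xi|^p-c(1+|s|^{r_0})$, where $\alpha>0$ and $0\le r_0<p$.

**(A4)** The derivatives $\partial_xa$ and $\partial_sa$ exist and are continuous. For $(x,s)$ in each compact subset of $\Omega\times\mathbb R$,
$$|\partial_xa|+(1+|\xi|)|\partial_sa|\le C(1+|\xi|)^p.$$

**(A5)** The sets $S(u)$, $u\in V$, have a common point $v_0$, and they are of one of the following types.

- (a) *Boundary constraint.* $V=\{v\in W^{1,p}(\Omega):v=0\text{ on }\Gamma_0\}$ and $S(u)=\{v\in V:v\ge\Psi(u)\text{ a.e. on }\Gamma_1\}$. Here $\Gamma_0,\Gamma_1\subset\partial\Omega$ are measurable, $\Gamma_0$ has positive surface measure, and $\Gamma_1$ may be empty.
- (b) *Interior constraint.* $V=W_0^{1,p}(\Omega)$ and $S(u)=\{v\in V:v\ge\Psi(u)\text{ a.e. in }\Omega\}$.
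- (c) *Gradient constraint.* $V=W_0^{1,p}(\Omega)$, $S(u)=\{v\in V:|\nabla v|\le\gamma(u)\text{ a.e. in }\Omega\}$ and $v_0=0$.

The mappings $\Psi:V\to C(\overline\Omega)$ and $\gamma:V\to\,]0,\infty[$ are completely continuous: $u_k\rightharpoonup u$ implies $\Psi(u_k)\to\Psi(u)$ uniformly and $\gamma(u_k)\to\gamma(u)$.

We first show that limits of supersolutions are weak supersolutions. The fields $P_n$ below will carry the viscosity and the gradient penalty, and no bound on them is required.

**Proposition 3.1.** *Let $a_n(x,s,\xi)$ and $P_n(\xi)$ be monotone fields of class $C^1$, and let $b_n$ be continuous. Suppose that:*

*(i) on $Q\times\mathbb R^N$ we have $|a_n|\le C(1+|\xi|)^{p-1}$ and $|b_n|+|B_{a_n}|\le C(1+|\xi|)^p$;*

*(ii) on this set, $a_n\to a$ and $B_{a_n}\to B_a$ locally uniformly, and $\limsup b_n(y_n)\le b_+(y)$ whenever $y_n\to y$;*

*(iii) $u_n$ and $u$ are as in Lemma 2.5, and $u_n$ is a viscosity supersolution of $-\operatorname{div}(a_n+P_n)+b_n=0$ in $D$.*

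*Let $v_n=u_n^{\delta_n}$ be given by Lemma 2.5. Let $\varphi_n\ge0$ be uniformly bounded Lipschitz functions, supported in a fixed compact subset of $D'$, such that $\varphi_n\to\varphi$ in $W^{1,p}$ and*

$$\limsup_n\int P_n(\nabla v_n)\cdot\nabla\varphi_n\le0.\tag{12}$$

*Then*

$$\int a(x,u,\nabla u)\cdot\nabla\varphi+b_+(x,u,\nabla u)\varphi\ge0.\tag{13}$$

**Proof.** Note that $B_{a_n+P_n}=B_{a_n}$. By Lemma 2.8, we can choose mollifications $w_n$ of $v_n$ that satisfy Lemma 2.7(i) and

$$\int\big(a_n(J_nv_n)+P_n(\nabla v_n)\big)\cdot\nabla\varphi_n+b_n(J_nv_n)\varphi_n\ge\delta_n\int\varphi_n\operatorname{tr}\big(B_{a_n}(J_nw_n)D^2w_n\big)-\frac1n.$$

The right side tends to zero by Lemma 2.7.

Along a subsequence, $J_nv_n\to(x,u,\nabla u)$ and $\varphi_n\to\varphi$ almost everywhere, and the functions $|\nabla v_n|$ have a common majorant in $L^p(D')$. Hence $a_n(J_nv_n)\to a(x,u,\nabla u)$ in $L^{p'}(D')$. By Fatou's lemma,

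$$\limsup_n\int b_n(J_nv_n)\varphi_n\le\int b_+(x,u,\nabla u)\varphi.$$

Together with (12), this proves (13). □

**Proposition 3.2.** *Under (A1)–(A4), there are smooth $a_n,b_n$ that satisfy (A1)–(A3) with constants independent of $n$, and satisfy (4), for $(x,s)$ in compact sets, with constants depending on $n$. On every $Q\times\mathbb R^N$, conditions (i) and (ii) of Proposition 3.1 hold for large $n$. Moreover, $\liminf b_n(y_n)\ge b_-(y)$ whenever $y_n\to y$.*

**Proof.** For $x\notin\Omega$, extend $a$ and $b$ by their values at a fixed point of $\Omega$. Let $\rho$ be a smooth probability density supported in the ball of radius $1/2$ in the space of variables $(y,t,\eta,Y)\in\mathbb R^N\times\mathbb R\times\mathbb R^N\times\mathbb R^{N\times N}$. Write $L=I+Y/n$, and set

$$a_n(x,s,\xi)=\int L^Ta\Big(x+\frac yn,\,s+\frac tn,\,L\xi+\frac\eta n\Big)\,d\rho,\qquad b_n(x,s,\xi)=\int b\Big(x+\frac yn,\,s+\frac tn,\,L\xi+\frac\eta n\Big)\,d\rho.$$

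These functions are smooth, and $a_n$ is monotone. Condition (A2) and the convergence statements follow directly, as does the uniform bound on $B_{a_n}$ from (A4).

Denote the shifted arguments by $x',s',\xi'$. Then

$$L^Ta\cdot\xi+bs=a\cdot\xi'+bs'-\frac{a\cdot\eta+bt}n.$$

This gives (A3), with new constants and with $r_0$ replaced by $\max\{r_0,p-1\}$.

For (4), derivatives in $x$ and $s$ can be moved onto $\rho$. For derivatives in $\xi$, write $\xi'=\Lambda\hat\xi$, where $\Lambda=(L,\eta/n)$ and $\hat\xi=(\xi,1)$. On functions of $\Lambda\hat\xi$, the derivative $\partial/\partial\xi_j$ acts as

$$|\hat\xi|^{-2}\sum_{i,k}\Lambda_{ij}\,\hat\xi_k\,\frac{\partial}{\partial\Lambda_{ik}}.$$

An integration by parts in $\Lambda$ therefore gains the required factor $|\hat\xi|^{-1}$. □

**Theorem 3.3.** *If (A1)–(A5) hold, then problem (P) has a solution. In particular, the Dirichlet problem (1) has a weak solution if $a$ and $b_1$ satisfy (A1)–(A4), $b_1$ is continuous, and $f$ is bounded and continuous almost everywhere.*

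**Proof.** *Step 1: approximate problems.* Take $a_n,b_n$ from Proposition 3.2, and let $h(\xi)=(1+|\xi|^2)^{(p-2)/2}\xi$. Fix a smooth nondecreasing function $\chi$ that vanishes on $[0,1]$, is positive on $]1,\infty[$, and equals $1$ on $[2,\infty[$. Define

$$P_n^u(\xi)=\frac1nh(\xi)\ \text{ in cases (a), (b)},\qquad P_n^u(\xi)=\Big(\frac1n+n\chi\Big(\frac{|\xi|}{\gamma(u)}\Big)\Big)h(\xi)\ \text{ in case (c)}.$$

The field $P_n^u-h/n$ is monotone, being radial with a nonnegative nondecreasing profile.

Let $\mu$ be the surface measure on $\Gamma_1$ in case (a), and Lebesgue measure on $\Omega$ in case (b). In case (c), put $\mu=0$ and $\Psi=0$. Set

$$\vartheta(t)=\min\{t^+,1\},\qquad\Psi_n(u)(x)=\min_{y\in\overline\Omega}\big(\Psi(u)(y)+n|x-y|\big)\le\Psi(u)(x).$$

Define $T_n:V\to V^*$ by

$$\langle T_nu,\varphi\rangle=\int_\Omega\big(a_n(x,u,\nabla u)+P_n^u(\nabla u)\big)\cdot\nabla\varphi+b_n(x,u,\nabla u)\varphi-n\int\vartheta(\Psi_n(u)-u)\,\varphi\,d\mu.$$

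This operator is bounded and continuous. Suppose that $u_k\rightharpoonup u$ and $\limsup_k\langle T_nu_k,u_k-u\rangle\le0$. The terms without derivatives of $u_k-u$ tend to zero by compact embedding, and $a_n(x,u_k,\nabla u)+P_n^{u_k}(\nabla u)$ converges in $L^{p'}$. Monotonicity then gives

$$\int\big(h(\nabla u_k)-h(\nabla u)\big)\cdot\nabla(u_k-u)\to0,$$

so $u_k\to u$ strongly. Hence $T_n$ is pseudomonotone.

By (A2), (A3) and the Poincaré inequality, there are $c_1,C>0$, independent of $n$, such that

$$\langle T_nu,u-v_0\rangle\ge c_1\|u\|_V^p-C+n\,\Pi_n(u).\tag{14}$$

Here $\Pi_n(u)=\int\vartheta(\Psi_n(u)-u)(\Psi_n(u)-u)\,d\mu$ in cases (a) and (b), while $\Pi_n(u)=\int\chi(|\nabla u|/\gamma(u))\,h(\nabla u)\cdot\nabla u$ in case (c). In all cases $\Pi_n\ge0$.

A bounded pseudomonotone operator $T$ on a reflexive space has a zero if $\langle Tu,u-v_0\rangle>0$ for all $u$ of large norm [3]. So there are $u_n$ with $T_nu_n=0$, and they are bounded in $V$. Passing to a subsequence, we may assume that $u_n\rightharpoonup u$ in $V$, that $u_n\to u$ almost everywhere, and that

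$$\beta_n:=b_n(x,u_n,\nabla u_n)\rightharpoonup\beta\quad\text{in }L^{p'}(\Omega).$$

Write $P_n=P_n^{u_n}$ and $\psi_n=\Psi_n(u_n)$. Then $\psi_n\to\Psi(u)$ uniformly, and $\gamma(u_n)\to\gamma(u)$ in case (c).

By (14), $\Pi_n(u_n)\to0$. In cases (a) and (b), this gives $u\ge\Psi(u)$ $\mu$-almost everywhere. In case (c), it gives $|\{|\nabla u_n|>t\}|\to0$ for each $t>\gamma(u)$. Then $\int(|\nabla u_n|-t)^+\to0$, and weak lower semicontinuity yields $|\nabla u|\le t$. Thus $u\in S(u)$ in every case.

*Step 2: local estimates.* Let $\lambda_n=1$ in cases (a) and (b), and $\lambda_n=n$ in case (c). Put

$$\sigma_n=\lambda_n^{-1}\big(a_n(x,u_n,\nabla u_n)+P_n(\nabla u_n)\big).$$

With $C$ independent of $n$, we have

$$|\sigma_n|+\frac{|\beta_n|}{\lambda_n}\le C(1+|u_n|+|\nabla u_n|)^{p-1},\qquad\sigma_n\cdot\nabla u_n\ge\frac1C|\nabla u_n|^p-C(1+|u_n|^p).$$

In $\Omega$, the equation reads $-\operatorname{div}\sigma_n+\beta_n/\lambda_n=\pi_n$, where $\pi_n=n\vartheta(\psi_n-u_n)$ in case (b) and $\pi_n=0$ otherwise. Note that $\pi_n\ge0$, and that $\pi_n=0$ wherever $u_n>k_0:=\sup_j\|\psi_j\|_\infty$.

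Test the equation with $\zeta^p(w-k)^+$ and use Young's inequality. This proves (3) for:

- $w=k_1-u_n$, for any $k_1\in\mathbb R$;
- $w=u_n-k_0$;
- $w=u_n+k_1$, in any ball on which $\pi_n=0$.

The constant $H$ is uniform in $n$ and in bounded $k_1$. By Lemma 2.3, the $u_n$ are locally uniformly bounded. By Lemma 2.4, they belong to $C^2(\Omega)$. Lemma 2.3 also gives (5) for $u_n$ on every $D\Subset\Omega$, and for $-u_n$ on every $D$ on which $\pi_n=0$ for large $n$.

Consequently, Proposition 3.1 applies to $u_n$ on every $D\Subset\Omega$. Where $\pi_n=0$ for large $n$, it also applies to $-u_n$, with coefficients $-a_n(x,-s,-\xi)$ and $-b_n(x,-s,-\xi)$. Write $\sigma=a(x,u,\nabla u)$, and abbreviate $b_\pm(x,u,\nabla u)$ to $b_\pm$. For test functions covered by the proposition, the two conclusions are

$$\int\sigma\cdot\nabla\varphi+b_+\varphi\ge0,\tag{15}$$

$$\int\sigma\cdot\nabla\varphi+b_-\varphi\le0.\tag{16}$$

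*Step 3: the dual problem in cases (a) and (b).* Let $v\in S(u)$ and $\kappa>0$, and put $v^\kappa=v+\min\{(v_0-v)^+,\kappa\}$. For large $n$, we have $v^\kappa\ge\psi_n$ $\mu$-almost everywhere. Test $T_nu_n=0$ with $v^\kappa-u_n$. The sign of the penalty term and monotonicity give

$$\int\big(a_n(x,u_n,\nabla v^\kappa)+P_n(\nabla v^\kappa)\big)\cdot\nabla(v^\kappa-u_n)+\beta_n(v^\kappa-u_n)\ge0.$$

Let $n\to\infty$ and then $\kappa\to0$. We obtain the dual inequality

$$\int a(x,u,\nabla v)\cdot\nabla(v-u)+\beta(v-u)\ge0.$$

Replace $v$ by $u+t(v-u)$, divide by $t$, and let $t\downarrow0$. This gives

$$\int\sigma\cdot\nabla(v-u)+\beta(v-u)\ge0\qquad\text{for all }v\in S(u).\tag{17}$$

*Step 4: the lower order term in cases (a) and (b).* Here $P_n=h/n$, so (12) holds for every fixed test function $\varphi_n=\varphi$. Hence (15) holds for all $0\le\varphi\in C_c^\infty(\Omega)$, and by density for all $0\le\varphi\in W_0^{1,p}(\Omega)$.

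In case (a), (16) holds for the same functions, and (17) gives $\operatorname{div}\sigma=\beta$ in $\Omega$. Therefore $b_-\le\beta\le b_+$ almost everywhere, and (17) implies (P).

In case (b), let $O$ be the union of all open balls $U\Subset\Omega$ for which there is $\varepsilon>0$ with $u_n\ge\Psi(u)+\varepsilon$ on $U$ for all large $n$. On such a ball, $\pi_n=0$ for large $n$, and (17) gives $\operatorname{div}\sigma=\beta$. By (16), $\beta\ge b_-$ almost everywhere in $O$.

The set $O$ contains almost every point $x$ at which $u(x)>\Psi(u)(x)$. Indeed, if $[u-u(x)]_{x,r}\to0$ as $r\to0$, apply (5) with $k=u(x)$ and a small fixed $r$, and use the continuity of $\Psi(u)$.

Now let $v\in S(u)$. The function $(v-u)^-$ vanishes almost everywhere outside $O$. Using $\min\{u,v\}\in S(u)$ in (17), we obtain

$$-\int\big(\sigma\cdot\nabla(v-u)^-+b_-(v-u)^-\big)\ge0.$$

Adding (15) with $\varphi=(v-u)^+$ gives $F(u,v,u)\ge0$.

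*Step 5: case (c).* Now $u$ and every $v\in S(u)$ are Lipschitz on $\overline\Omega$ and vanish on $\partial\Omega$. Fix $v\in S(u)$ and $0<\kappa<1$, and put $w=(1-\kappa)v-\kappa$. The set $K=\{w\ge u-\kappa/2\}$ is a compact subset of $\Omega$. Choose $K\subset D'\Subset D\Subset\Omega$, and let $v_n=u_n^{\delta_n}$ be given by Lemma 2.5.

Apply (5) with $k=u(x)$ and a small fixed $r$. Since $u$ is uniformly continuous and $u_n\to u$ in $L^p$, we find, for large $n$, that $\inf_{B_r(x)}u_n\ge u(x)-\kappa/2$ for all $x\in D'$. For large $n$, the minimizers defining $v_n(x)$ lie in $B_r(x)$. Hence $v_n\ge u-\kappa/2$ on $D'$.

The functions $\varphi_n=(w-v_n)^+$ on $D'$ are therefore supported in $K$, and they converge to $(w-u)^+$ in $W^{1,p}$. For large $n$ we have $|\nabla w|\le\gamma(u_n)$. Monotonicity of $P_n$ then gives

$$\int P_n(\nabla v_n)\cdot\nabla\varphi_n\le\int P_n(\nabla w)\cdot\nabla\varphi_n=\frac1n\int h(\nabla w)\cdot\nabla\varphi_n\to0.$$

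This is (12), so (15) holds with $\varphi=(w-u)^+$. Letting $\kappa\to0$ proves it for $\varphi=(v-u)^+$. The same argument for $-u_n$ and $-v$ proves (16) for $\varphi=(v-u)^-$. Subtracting gives $F(u,v,u)\ge0$.

The last assertion of the theorem is case (a) with $\Gamma_0=\partial\Omega$ and $\Gamma_1=\emptyset$. □

**Remark 3.4.** The theorem does not contain the classical one, which allows measurable coefficients and any $f\in W^{-1,p'}(\Omega)$. The next section shows that measurable coefficients must be excluded. We do not know whether (1), under our assumptions on $a$ and $b_1$, is solvable for every $f\in L^\infty(\Omega)$. Systems and gradient bounds depending on $x$ are not covered.

**Example 3.5.** Let $p=2$, $\Omega=\,]0,1[^N$ and $S(u)=V=H_0^1(\Omega)$. Put $\tau(t)=(|t|-1)^+\operatorname{sgn}t$ and

$$a_0(\xi)=(\tau(\xi_1),\dots,\tau(\xi_N)),\qquad b_0(\xi)=(1-|\xi|_\infty)^+.$$

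Since $a_0(\xi)\cdot\xi\ge(|\xi|^2-N)/2$, the pair $a_0,b_0$ satisfies (A1)–(A4).

Divide $\Omega$ into cubes of side $1/n$, and let $u_n$ be the distance to the union of their boundaries. Then $|\nabla u_n|_\infty=1$ almost everywhere, so $u_n$ solves (P) and its dual. Moreover, $u_n\rightharpoonup0$. However, $F(0,v,v)=F(0,v,0)=\int v<0$ for every nonzero $v\le0$ in $V$ with $|\nabla v|_\infty\le1$.

Thus the operator is not pseudomonotone, the trifunction is not C-pseudomonotone in the sense of [12], and hypothesis (H9) of that paper fails.

## 4. Nonexistence for less regular coefficients

Keep the notation of Example 3.5. Let $E$ be an open dense subset of $]0,1[$ with $|E|\le1/(2\sqrt N)$. Define

$$\omega(x)=1+\sum_{j=1}^N1_E(x_j),\qquad X_j(x)=\big|E\,\cap\,]0,x_j[\,\big|.$$

The vector field $X$ is Lipschitz, $|X|\le1/2$ and $\operatorname{div}X=\omega-1$.

**Theorem 4.1.** *Let $N\ge2$ and $\Omega=\,]0,1[^N$. The equation*

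$$-\operatorname{div}a_0(\nabla u)+\omega(x)u+b_0(\nabla u)=0\tag{18}$$

*has no weak solution in $H_0^1(\Omega)$. It can be written as $-\operatorname{div}a+b=0$, with (A1)–(A3) satisfied for $p=2$, in either of two ways:*

*(i) $a=a_0(\xi)$ and $b=\omega(x)s+b_0(\xi)$. Here (A4) holds and $b$ is a Carathéodory function.*

*(ii) $a=a_0(\xi)-sX(x)$ and $b=s+b_0(\xi)-X(x)\cdot\xi$. Here $a$ and $b$ are locally Lipschitz.*

**Proof.** The two forms agree because $\operatorname{div}(uX)=(\omega-1)u+X\cdot\nabla u$. Conditions (A1) and (A2) are clear, and in both forms

$$a\cdot\xi+bs\ge\frac14|\xi|^2-\frac N2-|s|.$$

Suppose that $u$ is a solution. Put $\sigma=a_0(\nabla u)$ and $g=\operatorname{div}\sigma=\omega u+b_0(\nabla u)\in L^2(\Omega)$.

*Step 1: $\partial_i\sigma_i\in L^2(\Omega)$ for each $i$.* We treat $i=1$, using a resolvent argument in the manner of [4, Theorem 4.4]. Let $\Phi(t)=\frac12((|t|-1)^+)^2$, so that $\Phi'=\tau$. For $\lambda>0$ and $f\in L^2(0,1)$, let $Rf$ be the minimizer over $H^1_0(0,1)$ of

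$$\int_0^1\Big(\Phi(z')+\frac{(z-f)^2}{2\lambda}\Big).$$

Then $z=Rf$ solves $z-\lambda(\tau(z'))'=f$, and $R0=0$.

Let $G$ be convex, with $G'$ Lipschitz and $G'(0)=0$. Testing the difference of two such equations with $G'(Rf_1-Rf_2)$ and using convexity gives

$$\int_0^1G(Rf_1-Rf_2)\le\int_0^1G(f_1-f_2).\tag{19}$$

In particular, $R$ is nonexpansive in $L^2(0,1)$.

Extend $u$ by zero, and define $z(\cdot,x')=R\,u(\cdot,x')$ for $x'\in\mathbb R^{N-1}$. Extend $z$ by zero in $x_1$ as well. Minimality gives

$$\int\Phi(\partial_1z)+\frac{\|z-u\|_2^2}{2\lambda}\le\int\Phi(\partial_1u).$$

For $j\ne1$, let $D_j^t$ be the difference quotient with step $t$ in the direction $e_j$. Inequality (19) with $G=\Phi(\cdot/t)$ and Jensen's inequality give

$$\int\Phi(D_j^tz)\le\int\Phi(D_j^tu)\le\int\Phi(\partial_ju).$$

Hence $z\in H_0^1(\Omega)$ and $\int\Phi(\partial_jz)\le\int\Phi(\partial_ju)$.

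Since $\Phi$ is convex and $\tau$ is $1$-Lipschitz, we have

$$\Phi(t)-\Phi(t')\ge\tau(t')(t-t')+\tfrac12(\tau(t)-\tau(t'))^2.$$

Summing the preceding energy inequalities, we find

$$\frac12\|\tau(\partial_1z)-\sigma_1\|_2^2+\frac{\|z-u\|_2^2}{2\lambda}\le-\int\sigma\cdot\nabla(z-u)=\int g\,(z-u).$$

Thus $\|z-u\|_2\le2\lambda\|g\|_2$, and $\tau(\partial_1z)\to\sigma_1$ in $L^2$ as $\lambda\to0$. The derivatives $\partial_1\tau(\partial_1z)=(z-u)/\lambda$ stay bounded in $L^2(\Omega)$, which proves the claim.

*Step 2: reduction to an equation of first order.* The derivative of a Sobolev function of one variable vanishes almost everywhere on its zero set. By Step 1, $g=\sum_i\partial_i\sigma_i$ therefore vanishes almost everywhere on

$$\Sigma=\{\sigma=0\}=\{|\nabla u|_\infty\le1\}.$$

Outside $\Sigma$ we have $g=\omega u$. Hence

$$0\le\int\sigma\cdot\nabla u=-\int gu=-\int_{\Omega\setminus\Sigma}\omega u^2\le0.$$

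As $\sigma\cdot\nabla u>0$ outside $\Sigma$, this set has full measure. Consequently $u$ is Lipschitz, $u\le0$, and

$$|\nabla u|_\infty=1+\omega u\quad\text{almost everywhere}.\tag{20}$$

*Step 3: contradiction.* Fix $i$, and choose $j\ne i$. Where $x_j\in E$ we have $\omega\ge2$, so (20) gives $|\partial_iu|\le1+2u$. Therefore

$$|u(x+te_i)-u(x)|\le\int_0^t\big(1+2u(x+t'e_i)\big)\,dt'\qquad(t>0)$$

on a dense family of lines parallel to $e_i$. By continuity, this holds on all such lines. Thus $|\nabla u|_\infty\le1+2u$ almost everywhere in $\Omega$.

The set $(]0,1[\,\setminus E)^N$ has positive measure, and $\omega=1$ on it. There (20) gives $1+u\le1+2u$, hence $u=0$. Then $\nabla u=0$ almost everywhere on this set, while (20) requires $|\nabla u|_\infty=1$. □

The spreading of a gradient bound from a dense family of lines, used in Step 3, is familiar from eikonal equations with measurable data (see [6]). Steps 1 and 2 show that the second order term cannot remove this obstruction.

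## 5. Viscosity supersolutions for state dependent operators

We now apply the same tools to the question raised in [14]. Neither strict monotonicity in $\xi$ nor any monotonicity in $s$ is needed.

**Theorem 5.1.** *Let $a$ be of class $C^1$ and satisfy (A1) and (A4), and let $b$ be continuous. Suppose that, for $(x,s)$ in each compact subset of $\Omega\times\mathbb R$,*

$$|a|\le C(1+|\xi|)^{p-1},\qquad a\cdot\xi\ge\frac1C|\xi|^p-C,\qquad|b|\le C(1+|\xi|)^p.$$

*Then every locally bounded viscosity supersolution $u$ of $-\operatorname{div}a+b=0$ belongs to $W^{1,p}_{\rm loc}(\Omega)$ and satisfies*

$$\int a(x,u,\nabla u)\cdot\nabla\varphi+b(x,u,\nabla u)\varphi\ge0\qquad\text{for all }0\le\varphi\in C_c^\infty(\Omega).$$

**Proof.** Let $D'\Subset D\Subset\Omega$ and $|u|\le M$ on $\overline D$. Put $v=u^\delta$ and $g(t)=(1+t)^p$. By (A4), $|B_a|\le C_1g(|\xi|)$ on $Q\times\mathbb R^N$.

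Estimate the right side in Lemma 2.8 by (9), with $q=0$ and $\psi=\varphi$, and let $\kappa\to0$. For every Lipschitz $\varphi\ge0$ with compact support in $D'$, we obtain

$$\int\sigma_\delta\cdot\nabla\varphi+C_2\,g(|\nabla v|)\varphi\ge0,\qquad\sigma_\delta=a(J_\delta v)+C_1\delta\,g(|\nabla v|)\nabla v.\tag{21}$$

Since $\delta|\nabla v|^2\le4M$ and $\delta\le1$, we have

$$|\sigma_\delta|\le C(1+|\nabla v|)^{p-1},\qquad\sigma_\delta\cdot\nabla v\ge\frac1C|\nabla v|^p-C,$$

with all constants independent of $\delta$.

Let $w=k_1-v$ with $|k_1|\le M+1$, and test (21) with $\varphi=\zeta^p(e^{\lambda(w-k)^+}-1)$. For a large fixed $\lambda$, the term containing $C_2|\nabla v|^p$ is absorbed. Since $w$ is bounded, Young's inequality gives (3) for all $0\le\zeta\in C_c^\infty(D')$, with $H$ independent of $\delta$ and $k_1$.

The choice $k_1=M+1$, $k=0$ shows that $u^\delta$ is bounded in $W^{1,p}_{\rm loc}(D')$. Lemma 2.3 shows that $u^\delta$ satisfies (5) in $D'$, uniformly in $\delta$. Since $u^\delta\uparrow u$, the function $u$ belongs to $W^{1,p}_{\rm loc}(D')$ and satisfies (5) there.

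The set $D'$ was arbitrary. We may therefore apply Proposition 3.1 near the support of any given $\varphi$, with $u_n=u$, $a_n=a$, $b_n=b$, $P_n=0$ and $\varphi_n=\varphi$. □
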